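# SMOOTHED COMPLEXITY OF THE AUGMENTED ℓ₁ PATH: ARBITRARY MATRICES AND NOISY RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized Bregman method minimizes $\|x\|_1+\frac1{2\alpha}\|x\|^2$ subject to $Ax=b$, $x\in\mathbb R^n$. As $\alpha$ grows, the minimizer passes through finitely many sign patterns and ends at a basis pursuit solution. We count these patterns. Let $A$ be any real matrix of full row rank, and let $b=A(\bar x+\sigma\xi)$ with $\xi$ standard Gaussian. The expected number of patterns is then $O(n^{3/2}\Lambda\sqrt{\log\Lambda})$, where $\Lambda=n+\|\bar x\|_1/\sigma$. The matrix is not perturbed, and the bound contains no condition number or bit length. Consequently, a pivoting method finds an exact solution and the exact regularization threshold in an expected number of arithmetic operations polynomial in $\Lambda$. Without noise, the path can have exponentially many non-optimal plateaus. Among bounds polynomial in $n$, the linear dependence on $1/\sigma$ is optimal up to logarithms. We prove similar upper bounds, in terms of the norm of the solution, for linear programs with normalized constraints and independent random right-hand sides.

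**Key words.** linearized Bregman, basis pursuit, exact regularization, regularization path, smoothed analysis, linear programming.

**AMS subject classifications.** 90C05, 90C20, 90C31, 68Q87.

## 1. Introduction

Throughout, $A\in\mathbb R^{m\times n}$ has rank $m<n$ and columns $a_1,\dots,a_n$, and $\|\cdot\|$ is the Euclidean or spectral norm. A standard approach to the basis pursuit problem

$$\min\{\|x\|_1: Ax=b\}\tag{1.1}$$

is to run the linearized Bregman iteration. Its limit [6] is the unique solution $x_\alpha$ of

$$\min\Big\{\|x\|_1+\frac1{2\alpha}\|x\|^2: Ax=b\Big\}.\tag{1.2}$$

Yin [22] showed that $\operatorname{sign}(x_\alpha)$ divides the half-line $\alpha>0$ into finitely many intervals $I_1,\dots,I_J$, some of which may be single points. On the last interval, which begins at a threshold $\alpha_\infty$, the point $x_\alpha$ solves (1.1). He also gave an example in which $x_\alpha$ stays constant for a range of $\alpha$ without being optimal. We call such a range a *false plateau*. His paper closes by asking how $\alpha$ should be selected, tested and increased.

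All three tasks can be done exactly by passing from one interval to the next. The cost is proportional to $J$, for which the argument of [22] gives only $J\le 3^n$. This paper shows that $J$ can be exponential, and that noise in $b$ makes its expectation polynomial in $n$ and the inverse noise level, whatever the matrix.

### 1.1. Contributions

Below, $C$ denotes an absolute constant that may change from line to line.

The main result is Theorem 2.5 with Corollary 2.6. If $b=A(\bar x+\sigma\xi)$, with $\bar x$ arbitrary and $\xi$ standard Gaussian, then

$$\mathbb E J\le C n^{3/2}\Lambda\sqrt{\log\Lambda},\qquad \Lambda:=n+\|\bar x\|_1/\sigma .\tag{1.3}$$

In particular, a centered Gaussian signal gives $\mathbb EJ=O(n^{5/2}\sqrt{\log n})$ for every $A$. No sparsity or incoherence is assumed. The submatrices of $A$ may be arbitrarily ill-conditioned, and $\alpha_\infty$ may be arbitrarily large.

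Second, we give a lower bound (Theorem 2.7). There are problems with $n=3k+2$ variables and $2^{k-1}$ false plateaus, all of which survive perturbations of $b$ of size $2^{-k}/(2k)$. Hence no bound polynomial in $n$ can have an exponent of $1/\sigma$ smaller than that in (1.3).

Third, under the noise model of (1.3), path following computes $\alpha_\infty$, a solution of (1.1) and a dual certificate exactly. The expected number of arithmetic operations is polynomial in $\Lambda$ (Theorem 2.8).

Finally, we treat linear programs with $d$ variables and $n$ inequalities whose normals have length at most one (Theorem 2.9). Suppose only the right-hand sides are perturbed, by independent Laplace noise of scale $\sigma$. Then the quadratic regularization path has $d^{3/2}R/\sigma$ expected breakpoints in the ball of radius $R$, at most and up to logarithmic factors.

### 1.2. Earlier Work

**1.2.1. Regularization Paths.** Exact regularization of linear programs goes back to Mangasarian and Meyer [16]; see [8] for convex programs. Lai and Yin [13] bound $\alpha_\infty$ under sparse recovery conditions, and González-Sanz and Nutz [11] characterize the threshold for linear programs. These results locate the end of the path but do not count its pieces.

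The paths of the Lasso and of support vector machines can have exponentially many pieces [15, 9]. Li and Singer [14] obtain a polynomial bound for the Lasso by perturbing every entry of the design matrix. We know of no earlier polynomial bound for the path of (1.2) with a general fixed matrix.

**1.2.2. Smoothed Analysis of Pivoting.** The analysis of the simplex method begun by Spielman and Teng [19] also perturbs the whole constraint matrix; see [2] for recent bounds. Such a perturbation destroys sparsity and transform structure. For a fixed matrix, the shadow bounds of [7] depend on a curvature parameter determined by its submatrices.

The closest results are those of Kelner and Spielman [12] and of Bach, Black, Huiberts and Kafer [1], which perturb right-hand sides and use random objectives. The running time in [12] depends on the bit length of the input. The bound in [1] depends on the mean width of the feasible set and on an optimality tolerance.

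Our bounds concern a different path, which is not confined to edges. They hold for a fixed objective, up to the exact optimum, and the only geometric quantity in them is the norm of the solution. On the other hand, they are linear in $1/\sigma$, whereas [1, 2] achieve a square root.

**1.2.3. Sources of the Techniques.** Conditioning on all but one random coefficient is a standard device in smoothed analysis [3]. Our treatment of widely separated scales adapts the idea that a large multiplier settles the status of a constraint for good. That idea underlies the variable fixing of Tardos [20] and the crossover events of Vavasis and Ye [21]. The lower bound uses repeated reflections, as in [4]. The algorithms are of classical type [17, 10]; what is new is the bound on their number of steps.

### 1.3. Outline of the Argument

A breakpoint occurs when an auxiliary path crosses an independent random hyperplane, so it suffices to bound the length of that path. Boundedness is not enough, since regularization paths of general convex functions can have infinite length [5].

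What we do control is the integral of the squared speed with respect to $\log\alpha$. We show that, in the presence of noise, nearly all of this integral comes from $O(n)$ short intervals of $\log\alpha$. The matrix determines where these intervals lie, but does not enter the bounds on their number or width.

Section 2 gives the results and proofs. Section 3 discusses their limits.

## 2. Main Results

Subsections 2.1–2.3 bound the length of a general polyhedral regularization path. The remaining subsections apply this bound and show that its dependence on the noise cannot be improved in the application to (1.2). We fix $R,\sigma>0$ and write

$$L:=\log\big(2n(1+R/\sigma)\big).$$

### 2.1. Regularization Paths and Their Energy

For a proper polyhedral convex function $f$ on $\mathbb R^d$ and a center $p$, let

$$z(\alpha):=\arg\min_z\ \alpha f(z)+\tfrac12\|z-p\|^2,\qquad\alpha>0.\tag{2.1}$$

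We use three standard facts of convex analysis (see [18]): $z(\alpha)$ is continuous in $\alpha$; the vector $z(\alpha)-p$ is a 1-Lipschitz function of $p$; and the subdifferential sum rule holds for polyhedral functions.

**LEMMA 2.1.** *The path $z$ is piecewise affine with finitely many pieces, and $f(z(\alpha))$ is nonincreasing. Inside each piece,*

$$\frac{d}{d\alpha}\,\frac12\|z(\alpha)-p\|^2=\alpha\|z'(\alpha)\|^2 .$$

*Proof.* Partition the domain of $f$ into finitely many relatively open polyhedra $F$, on each of which $f$ is affine and $\partial f$ is a constant set $D_F$. Let $p_F$ be the projection of $p$ onto the affine hull of $F$, and let $v_F$ be the gradient of $f$ along that hull.

If $z(\alpha)\in F$, then $z(\alpha)=p_F-\alpha v_F$. Conversely, this point equals $z(\alpha)$ whenever it lies in $F$ and $(p-p_F)/\alpha+v_F\in D_F$. These two conditions define an interval of $\alpha$. On it, $f(z(\alpha))$ decreases at the rate $\|v_F\|^2$, and $\|z(\alpha)-p\|^2=\|p_F-p\|^2+\alpha^2\|v_F\|^2$. ∎

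Let $d\mu=d\alpha/\alpha$. Define the *speed* by $\rho(\alpha):=\alpha\|z'(\alpha)\|$ when the derivative exists and $\|z(\alpha)-p\|\le R$, and by $\rho(\alpha):=0$ otherwise. If $f\equiv+\infty$, there is no path and we put $\rho\equiv0$. Set

$$\ell:=\int_0^\infty\rho\,d\mu,\qquad \mathcal E(U):=\int_U\rho^2\,d\mu .$$

Thus $\ell$ is the length of the part of the path within distance $R$ of $p$. We call $\mathcal E(U)$ the *energy* of $U\subset(0,\infty)$. By Lemma 2.1,

$$\mathcal E([\alpha,\beta])=E(\beta)-E(\alpha),\qquad E(\alpha):=\tfrac12\min\{\|z(\alpha)-p\|,R\}^2 .\tag{2.2}$$

In particular, the total energy is at most $R^2/2$.

From now on, $f$ equals $+\infty$ outside an affine subspace $W$, and on $W$ it has the form

$$f(z)=c^\top z+\sum_{i}\psi_i(g_i^\top z-h_i),\qquad\|g_i\|\le1.\tag{2.3}$$

The sum has at most $n$ terms. Each $\psi_i$ is a *kink function*: it is convex on $\mathbb R$, vanishes at $0$, and on each open half-line is either linear or identically $+\infty$. Examples are $|t|$, $\max\{t,0\}$ and the indicator function of $t\le0$. No bound is imposed on $c$ or on the slopes of the $\psi_i$.

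Write $r_i(\alpha):=g_i^\top z(\alpha)-h_i$. A *breakpoint* is a value of $\alpha$ at which the vector of signs of the $r_i$ is not locally constant. Let $N_R$ be the number of breakpoints with $\|z(\alpha)-p\|\le R$.

If $W_0$ is the linear space parallel to $W$, the optimality condition for (2.1) is

$$z(\alpha)-p+\alpha\Big(c+\sum_iu_i(\alpha)g_i\Big)\perp W_0,\qquad u_i(\alpha)\in\partial\psi_i(r_i(\alpha)).\tag{2.4}$$

### 2.2. The Scales at Which a Path Moves

Fix $0<\varepsilon\le R$. Call $\alpha$ *clear* if no index satisfies $0<|r_i(\alpha)|<\varepsilon$. The next lemma is deterministic. It says that the speed at a clear $\alpha$ is small unless $\alpha$ lies shortly before one of a few special values.

**LEMMA 2.2.** *Let $M:=2nR^2/\varepsilon$. There is a set $\mathcal B$ of at most $2n+1$ positive numbers with the following property. For all but finitely many clear $\alpha$ with $\rho(\alpha)>0$, some $\beta\in\mathcal B$ satisfies*

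$$\beta\ge\alpha\qquad\text{and}\qquad\rho(\alpha)\le M\alpha/\beta .$$

*Proof.* Assume $\rho\not\equiv0$, and let $\omega:=\sup\{\alpha:\rho(\alpha)>0\}$. The last piece of the path is constant or unbounded, so $\omega<\infty$. Also, $\|z-p\|\le R$ on $(0,\omega]$. For each $i$ and $\theta\in\{\pm1\}$, put

$$\beta_{i,\theta}:=\max\{\gamma\in(0,\omega]:\theta r_i(\gamma)\ge\varepsilon\}$$

whenever this set is nonempty. Let $\mathcal B$ consist of these numbers and $\omega$.

Take a clear $\alpha$ with $\rho(\alpha)>0$, near which $z$ is affine and the signs of the $r_i$ are constant. This excludes only finitely many values. Let $Z:=\{i:r_i(\alpha)=0\}$. For $i\notin Z$, let $\theta_i$ be the sign of $r_i(\alpha)$. Since $\alpha$ is clear, $\beta_{i,\theta_i}$ exists and is at least $\alpha$. Let $\beta$ be the smallest of $\omega$ and the numbers $\beta_{i,\theta_i}$, $i\notin Z$.

We first compare the multipliers at $\alpha$ and $\beta$. For $\beta\le\gamma\le\omega$, define

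$$D_i(\gamma):=\psi_i(r_i(\gamma))-u_i(\beta)r_i(\gamma).$$

Positive homogeneity of $\psi_i$ gives $D_i(\gamma)\ge0$ and $D_i(\beta)=0$. Take the inner product of (2.4) at $\beta$ with $z(\gamma)-z(\beta)\in W_0$. This yields

$$\beta\sum_iD_i(\gamma)=\beta\big[f(z(\gamma))-f(z(\beta))\big]+(z(\beta)-p)^\top(z(\gamma)-z(\beta)).$$

The first term on the right is nonpositive. The second is at most $\|z(\beta)-p\|\,(R-\|z(\beta)-p\|)\le R^2/4$.

For $i\notin Z$, choose $\gamma=\beta_{i,\theta_i}$. Then $r_i(\gamma)$ and $r_i(\alpha)$ have the same sign, so $\psi_i(r_i(\gamma))=u_i(\alpha)r_i(\gamma)$. Since $D_i(\gamma)\ge0$, we get $D_i(\gamma)=|u_i(\alpha)-u_i(\beta)|\,|r_i(\gamma)|$. Therefore

$$\beta\,|u_i(\alpha)-u_i(\beta)|\le\frac{R^2}{4\varepsilon},\qquad i\notin Z.\tag{2.5}$$

Next, let $P$ be the orthogonal projector onto $\{v\in W_0:g_i^\top v=0\text{ for }i\in Z\}$. This space contains $z'(\alpha)$, and the multipliers $u_i$, $i\notin Z$, are constant near $\alpha$. Applying $P$ to (2.4) and differentiating gives

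$$z'(\alpha)=-P\Big(c+\sum_{i\notin Z}u_i(\alpha)g_i\Big).$$

Applying the same $P$ to (2.4) at $\beta$ and eliminating $Pc$ gives

$$\beta z'(\alpha)=P(z(\beta)-p)+\beta\sum_{i\notin Z}\big(u_i(\beta)-u_i(\alpha)\big)Pg_i .$$

By (2.5), $\beta\|z'(\alpha)\|\le R+nR^2/(4\varepsilon)\le M$. ∎

Noise controls the values of $\alpha$ that are not clear. Consider a pair $(i,\theta)$ such that $\psi_i$ has a finite slope $u$ on the half-line of sign $\theta$. Replace the $i$th term of (2.3) by $u\,g_i^\top z$, and denote the resulting path by $z^{i,\theta}$. It is again of the form (2.1), (2.3), and it *does not depend on $h_i$*.

If $\theta r_i(\alpha)>0$, the two objectives differ by a constant near $z(\alpha)$, so they have the same minimizer. By continuity,

$$z(\alpha)=z^{i,\theta}(\alpha)\quad\text{on the closure of }\{\alpha:\theta r_i(\alpha)>0\}\text{ in }(0,\infty).\tag{2.6}$$

**LEMMA 2.3.** *Suppose the $h_i$ are independent with densities at most $1/\sigma$, and all other data, including $p$, are fixed. Then*

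$$\mathbb E\,\mathcal E(\{\alpha\text{ not clear}\})\le n\varepsilon R^2/\sigma .$$

*Proof.* Let $\rho^{i,\theta}$ be the speed of $z^{i,\theta}$. By (2.6), the energy of $\{0<\theta r_i<\varepsilon\}$ is at most

$$\int(\rho^{i,\theta})^2\,\mathbf 1\{0<\theta(g_i^\top z^{i,\theta}(\alpha)-h_i)<\varepsilon\}\,d\mu .$$

Only the indicator depends on $h_i$, and its expectation over $h_i$ is at most $\varepsilon/\sigma$. The total energy of $z^{i,\theta}$ is at most $R^2/2$. Sum over the at most $2n$ pairs. ∎

### 2.3. The Expected Length

The application to (1.2) requires a center that moves with the noise, so we treat two cases.

**THEOREM 2.4.** *In (2.1) and (2.3), let $W$, $c$, $g_i$ and $\psi_i$ be fixed. Suppose that either*

*(i) the $h_i$ are independent with densities at most $1/\sigma$, and $p$ is fixed; or*

*(ii) $h\sim N(0,\sigma^2I)$ and $p=h$.*

*Then $\mathbb E\ell\le CR\sqrt{nL}$.*

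*Proof.* We first show that for each $\eta\in(0,1]$ there is a random set $U$, a union of at most $2n+1$ intervals, such that

$$\text{each interval has }\mu\text{-measure at most }5L+3\log(1/\eta),\qquad\mathbb E\,\mathcal E(U^c)\le11\eta R^2.\tag{2.7}$$

*Case (i).* Apply Lemma 2.2 with $\varepsilon:=\eta\min\{R,\sigma\}/n$, and set

$$T:=\log\frac{nM}{\eta R}=\log\frac{2n^3R}{\eta^2\min\{R,\sigma\}},\qquad U:=\bigcup_{\beta\in\mathcal B}[e^{-T}\beta,\beta].$$

By Lemma 2.2, the clear values outside $U$ have energy at most

$$\sum_{\beta\in\mathcal B}\int_0^{e^{-T}\beta}\frac{M^2\alpha^2}{\beta^2}\,\frac{d\alpha}{\alpha}\le\frac{2n+1}{2}M^2e^{-2T}\le2\eta R^2 .$$

By Lemma 2.3, the values that are not clear have expected energy at most $\eta R^2$. Thus (2.7) holds, with $3$ in place of $11$.

*Case (ii).* Let $\tau:=\eta\min\{R,\sigma\}/n^{3/2}$. Write $h=h'+\tau\xi$, where $h'\sim N(0,(\sigma^2-\tau^2)I)$ and $\xi\sim N(0,I)$ are independent. Compare the true path with the path that has the same function $f$ but the center $h'$.

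Conditionally on $h'$, the comparison path falls under case (i), with $\tau$ in place of $\sigma$. We obtain a set $U$ outside which that path has expected energy at most $3\eta R^2$. Its intervals have measure $\log(2n^3R/(\eta^2\tau))\le5L+3\log(1/\eta)$.

Since $z(\alpha)-p$ is 1-Lipschitz in $p$, the functions $E$ of the two paths differ by at most $R\tau\|\xi\|$ at every $\alpha$. The set $U^c$ is a union of at most $2n+2$ intervals. By (2.2), the two energies of $U^c$ differ by at most $(4n+4)R\tau\|\xi\|$. This has expectation at most $8\eta R^2$, which proves (2.7).

*Summation over $\eta$.* Let $U_0:=\emptyset$, and for $j\ge1$ let $U_j$ be the set obtained with $\eta=4^{-j}$. In case (ii), place these sets on one probability space by drawing the decompositions of $h$ independently given $h$.

The complement of $\bigcup_jU_j$ has zero expected energy, so it almost surely contributes nothing to $\ell$. By the Cauchy–Schwarz inequality,

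$$\ell\le\sum_{j\ge0}\int_{U_{j+1}\setminus U_j}\rho\,d\mu\le\sum_{j\ge0}\sqrt{\mu(U_{j+1})\,\mathcal E(U_j^c)} .\tag{2.8}$$

Jensen's inequality and (2.7) now give

$$\mathbb E\ell\le C\sum_{j\ge0}2^{-j}R\sqrt{n(L+j+1)}\le CR\sqrt{nL}.\qquad∎$$

### 2.4. The Number of Sign Patterns

We pass from length to breakpoints by an elementary formula. Let $t$ be a piecewise affine function on an interval, and let $X$ be a random variable with density $\varphi$. Then

$$\mathbb E\,\#\{\alpha:t(\alpha)=X\}=\int\varphi(t(\alpha))\,|t'(\alpha)|\,d\alpha .\tag{2.9}$$

Indeed, this is a change of variables on each nonconstant piece, and the constant pieces and junctions are hit with probability zero.

The main theorem holds for arbitrary kink functions. Let $x_\alpha$ solve

$$\min\Big\{\alpha\sum_{i=1}^n\psi_i(x_i)+\frac12\|x\|^2: Ax=b\Big\}.\tag{2.10}$$

This includes (1.2), weighted $\ell_1$ problems, and regularized linear programs in standard form. Here $N_R$ counts the values of $\alpha$ at which $\operatorname{sign}(x_\alpha)$ is not locally constant and $\|x_\alpha\|\le R$.

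**THEOREM 2.5.** *Let $\|A\|\le1$ and $b\sim N(\bar b,\sigma^2I)$, with $\bar b$ arbitrary. Then the path of (2.10) satisfies*

$$\mathbb EN_R\le C\,n^{3/2}\,\frac R\sigma\,\sqrt L .$$

*Proof.* Let $\alpha$ be a breakpoint. By continuity, there is a pair $(i,\theta)$ such that $(x_\alpha)_i=0$ and $\alpha$ is a limit of values $\gamma$ with $\theta(x_\gamma)_i>0$. We fix the pair and count these breakpoints.

If $a_i=0$, the $i$th coordinate decouples and is a fixed multiple of $\alpha$, so there are none. Assume $a_i\neq0$. Let $u$ be the slope of $\psi_i$ on the half-line of sign $\theta$.

*Step 1: an auxiliary path.* By (2.6), $x_\alpha$ still solves (2.10) when $\psi_i(x_i)$ is replaced by $ux_i$. The term $\frac12x_i^2$ has zero gradient at $x_\alpha$, so deleting it preserves optimality as well. Hence $x_\alpha$ minimizes

$$\alpha\Big(ux_i+\sum_{j\ne i}\psi_j(x_j)\Big)+\frac12\sum_{j\ne i}x_j^2\qquad\text{subject to }Ax=b.$$

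Let $B$ be $A$ without its $i$th column, and let $v$ be $x$ without its $i$th entry. Put $\nu:=a_i/\|a_i\|$ and $\Pi:=I-\nu\nu^\top$. The constraint is equivalent to

$$\Pi Bv=\Pi b,\qquad \|a_i\|\,x_i=\nu^\top(b-Bv).$$

Eliminate $x_i$ and put $c:=-uB^\top\nu/\|a_i\|$. The remaining entries of $x_\alpha$ form the unique solution $v(\alpha)$ of

$$\min\Big\{\alpha\Big(c^\top v+\sum_{j\ne i}\psi_j(v_j)\Big)+\frac12\|v\|^2:\ \Pi Bv=\Pi b\Big\}.\tag{2.11}$$

Since $(x_\alpha)_i=0$, every breakpoint being counted satisfies

$$\nu^\top Bv(\alpha)=\nu^\top b,\qquad\|v(\alpha)\|\le R.\tag{2.12}$$

*Step 2: counting crossings.* The path $v(\cdot)$ depends on $b$ only through $\Pi b$. The variable $\nu^\top b$ is independent of $\Pi b$ and has density at most $1/\sigma$. Also, $|\nu^\top Bv'|\le\|v'\|$.

Condition on $\Pi b$ and apply (2.9). The expected number of solutions of (2.12) is at most $\mathbb E\ell/\sigma$, where $\ell$ is the length of $v(\cdot)$ in the ball of radius $R$.

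*Step 3: bounding the length.* Since $\|B\|\le1$, we may represent $b$ as $b'-Bh$, with independent vectors

$$h\sim N(0,\sigma^2I_{n-1}),\qquad b'\sim N\big(\bar b,\sigma^2(I-BB^\top)\big).$$

Condition on $b'$ and substitute $v=z-h$. Up to a term independent of $z$, problem (2.11) becomes

$$\min\Big\{\alpha\Big(c^\top z+\sum_{j\ne i}\psi_j(z_j-h_j)\Big)+\frac12\|z-h\|^2:\ \Pi Bz=\Pi b'\Big\}.$$

This is case (ii) of Theorem 2.4, so $\mathbb E\ell\le CR\sqrt{nL}$. Summing over the at most $2n$ pairs $(i,\theta)$ completes the proof. ∎

When the noise is added to the signal, the normalization of $A$ and the radius $R$ both disappear.

**COROLLARY 2.6.** *Let $A$ be any matrix of full row rank, and let $b=A(\bar x+\sigma\xi)$ with $\xi\sim N(0,I_n)$. Then the number $J$ of sign patterns of (1.2) over all $\alpha>0$ satisfies (1.3).*

*Proof.* Multiplying $A$ and $b$ by $(AA^\top)^{-1/2}$ does not change the path. Afterwards $\|A\|=1$ and $b$ has covariance $\sigma^2I$.

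Let $x^*$ solve (1.1). Comparing the objective values of $x_\alpha$ and $x^*$ in (1.2) gives

$$\|x_\alpha\|\le\|x^*\|\le\|x^*\|_1.\tag{2.13}$$

Moreover, $\|x^*\|_1\le\|\bar x\|_1+\sigma\|\xi\|_1$. A union bound over sign vectors gives $\mathbb P(\|\xi\|_1>2n)\le2^ne^{-2n}\le3^{-n}$.

Take $R=2\sigma\Lambda$. If $\|\xi\|_1\le2n$, then $J\le2N_R+1$. In all cases $J\le3^n$. Thus $\mathbb EJ\le2\,\mathbb EN_R+2$, and Theorem 2.5 applies with $L\le C\log\Lambda$. ∎

### 2.5. A Pathological Family

The example in [22] has one false plateau. We now construct exponentially many, spaced widely enough to survive noise. The notation in the proof is local to this subsection.

**THEOREM 2.7.** *For each $k\ge1$ there are $\bar b$ and a matrix $A$ of full row rank, with $m=2k+1$, $n=3k+2$ and $\|A\|\le4$, for which the following holds. Whenever $\|b-\bar b\|_\infty\le2^{-k}/(2k)$, the optimal value of (1.1) is at most $70k$, and the path of (1.2) has at least $2^{k-1}$ distinct false plateaus.*

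*Proof.* Let $\kappa_j:=2^{-j}(k+1-j)/(4k)$ for $1\le j\le k$. Then

$$\sum_j\kappa_j\le\frac14,\qquad\kappa_j-\sum_{l>j}\kappa_l\ge\frac{2^{-j}}{4k}.\tag{2.14}$$

The unknowns are $q,z_0$ and $u_j,v_j,z_j$ for $1\le j\le k$. Abbreviate $t_0:=q-60k$, $t_j:=u_j+v_j$ and $d_j:=u_j-v_j$. The equations are

$$z_0+2t_0=3+\delta_0,\qquad d_j=t_{j-1}-2^{-j}+\delta_j,\qquad z_j+(1-\kappa_j)t_j=3\cdot2^{-j}+\delta_j',$$

where the $\delta$'s are the entries of $b-\bar b$. The absolute row sums of $A$ are at most 4 and the absolute column sums are at most 3, so $\|A\|\le4$. The numbers $t_0,\dots,t_k$ are free coordinates on the feasible set. Since $k+1=n-m$, the matrix has full row rank.

*A sawtooth curve.* For $t\in[0,1]$, let $X(t)$ be the feasible point with $t_0=t$ and $t_j=|d_j|$ for all $j\ge1$.

When $b=\bar b$, each $t_j$ is a sawtooth function of $t$, alternating between $0$ and $2^{-j}$ at consecutive multiples of $2^{-j}$. The perturbation changes each $d_j$ by at most $2^{-k-1}$. Hence, on the curve,

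$$t_j=|d_j|\le\tfrac32\,2^{-j},\qquad 2^{-j}\le z_j\le\tfrac72\,2^{-j}\quad(j\ge1),\qquad\tfrac34\le z_0\le\tfrac{13}4 .\tag{2.15}$$

These bounds give $\|X(t)\|_1\le70k$. Also, $d_k$ alternates in sign at consecutive multiples of $2^{-(k-1)}$, so it has at least $2^{k-1}$ zeros in $(0,1)$.

*Every point of the curve lies on the path.* Near the curve, $q$ and all $z_j$ are positive. There, on the feasible set,

$$\|x\|_1=\text{const}-t_0+\sum_{j\ge1}\kappa_jt_j+\sum_{j\ge1}\big(\max\{|t_j|,|d_j|\}-t_j\big).\tag{2.16}$$

Let $H_j$ be the partial derivative of $\frac12\|x\|^2$ with respect to $t_j$ at $X(t)$. With $d_{k+1}:=0$,

$$H_0=q-2z_0+\tfrac12d_1,\qquad H_j=\tfrac12t_j+\tfrac12d_{j+1}-(1-\kappa_j)z_j\quad(j\ge1).$$

By (2.15), $H_0\ge60k-7$ and $|H_j|\le4\cdot2^{-j}$ for $j\ge1$.

Choose $s_j\in\{\pm1\}$ with $s_jd_j=|d_j|$ at $X(t)$. For every $\vartheta\in[0,1]$, the $j$th term of the last sum in (2.16) is at least $\vartheta(s_jd_j-t_j)$, with equality at $X(t)$. Therefore $X(t)=x_\alpha$ provided there are $\lambda_j\in[0,\alpha]$ with

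$$\lambda_k=\alpha\kappa_k+H_k,\qquad\lambda_j=\alpha\kappa_j+H_j+s_{j+1}\lambda_{j+1}\quad(1\le j<k),\qquad\alpha=H_0+s_1\lambda_1 .$$

With $\pi_j:=s_1\cdots s_j$, the last equation reads

$$\alpha=H_0+\sum_{j=1}^k\pi_j(\alpha\kappa_j+H_j).\tag{2.17}$$

By (2.14), it has a unique solution, and this satisfies $\alpha\ge\frac45(60k-11)>32k$. For that $\alpha$,

$$0<2^{-j}\Big(\frac\alpha{4k}-8\Big)\le\lambda_j\le\frac\alpha4+4\le\alpha .$$

Thus $X(t)=x_\alpha$.

*The plateaus.* At a zero of $d_k$, both choices of $s_k$ are allowed. They give different solutions of (2.17), since a common solution would force $\lambda_k=0$. So $x_\alpha=X(t)$ for two different values of $\alpha$. By Lemma 2.1, the path is constant between them.

Each $t_j$ is 1-Lipschitz in $t$. By (2.14) and (2.16), $\|X(t)\|_1$ is therefore strictly decreasing on $[0,1]$. Hence different zeros give different plateaus, and none of them solves (1.1). ∎

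To compare this with Theorem 2.5, divide $A$ and $\bar b$ by 4 and take

$$R=70k,\qquad\sigma=\frac{2^{-k}}{8k\sqrt{6k}} .$$

By Markov's inequality for the squared norm of the noise, the perturbation is small enough for Theorem 2.7 with probability at least $1/2$. On that event, (2.13) keeps the whole path in the ball of radius $R$, and each false plateau ends at a breakpoint. Hence

$$\mathbb EN_R\ge2^{k-2}\ge\frac{R/\sigma}{C\log^{5/2}(R/\sigma)},\qquad\text{while }n\le C\log(R/\sigma).$$

For these instances, the upper bound of Theorem 2.5 is $C(R/\sigma)\log^2(R/\sigma)$. The same argument applies to Corollary 2.6, with $\bar x$ any point of the unperturbed curve.

### 2.6. The Path-Following Method

Let $\operatorname{shrink}(\cdot,\alpha)$ denote soft thresholding at level $\alpha$. The optimality conditions for (1.2) say that a feasible point is $x_\alpha$ if and only if it equals $\operatorname{shrink}(A^\top w,\alpha)$ for some $w$.

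For a sign pattern $s$ with support $S$ and $\operatorname{rank}A_S=m$, put

$$w_s(\alpha):=(A_SA_S^\top)^{-1}(b+\alpha As).$$

If $\operatorname{sign}(x_\alpha)=s$, then $w=w_s(\alpha)$ and

$$s_ia_i^\top w_s(\alpha)\ge\alpha\quad(i\in S),\qquad|a_i^\top w_s(\alpha)|\le\alpha\quad(i\notin S).\tag{2.18}$$

Conversely, (2.18) implies $x_\alpha=\operatorname{shrink}(A^\top w_s(\alpha),\alpha)$. This leads to the method in Table 2.1.

**TABLE 2.1.** *Path following for (1.1)*

1. Set $\alpha\leftarrow0$ and $s\leftarrow\operatorname{sign}(A^\top(AA^\top)^{-1}b)$.
2. Find the largest $\alpha^+\le\infty$ such that (2.18) holds on $[\alpha,\alpha^+)$.
3. If $\alpha^+=\infty$, return $\alpha_\infty=\alpha$, $x=\operatorname{shrink}(A^\top w_s(\alpha),\alpha)$ and $y=(A_SA_S^\top)^{-1}As$.
4. Let $w=w_s(\alpha^+)$. For each $i$ with $|a_i^\top w|=\alpha^+$, set $s_i\leftarrow0$ if $s_i\ne0$, and $s_i\leftarrow\operatorname{sign}(a_i^\top w)$ otherwise.
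5. Set $\alpha\leftarrow\alpha^+$ and go to Step 2.

**THEOREM 2.8.** *Under the assumptions of Corollary 2.6, the method almost surely returns the exact threshold, a solution $x$ of (1.1), and a vector $y$ with $\|A^\top y\|_\infty\le1$ and $b^\top y=\|x\|_1$. In exact arithmetic, its expected number of operations is at most $Cmn^{5/2}\Lambda\sqrt{\log\Lambda}$.*

*Proof.* The vector $b$ has a density, so three properties hold almost surely.

First, $b$ lies in no proper subspace spanned by columns of $A$. Hence every support on the path has rank $m$, and $w$ is unique and continuous in $\alpha$.

Second, $a_i^\top(AA^\top)^{-1}b\ne0$ whenever $a_i\ne0$. Since $x_\alpha$ tends to the least-norm feasible point as $\alpha\downarrow0$, Step 1 gives the first sign pattern.

Third, columns that satisfy $|a_i^\top w_s(\alpha)|=\alpha$ at a common $\alpha$ are equal up to sign. To see this, suppose $\theta a_i\ne\theta'a_j$ for signs $\theta,\theta'$. The equations $\theta a_i^\top w=\alpha=\theta'a_j^\top w$ define an $(m-1)$-dimensional space of pairs $(\alpha,w)$. For each $s$, its image under $(\alpha,w)\mapsto A_SA_S^\top w-\alpha As$ is a null set of right-hand sides.

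Now suppose $s$ is the pattern just after $\alpha$. Then it is the pattern throughout $(\alpha,\alpha^+)$. If $\alpha^+$ is finite, the pattern must change there. By continuity of $w$, only the indices selected in Step 4 can change. Their columns agree up to sign, so they change together, as Step 4 prescribes. Thus the method follows the path and stops after at most $J$ passes.

On the last piece, $x_\alpha$ is affine and bounded, hence constant. This gives $A_S^\top y=s_S$. Letting $\alpha\to\infty$ in (2.18) gives $\|A^\top y\|_\infty\le1$. Since $b^\top y=x^\top A^\top y=\|x\|_1$, the point $x$ is optimal.

Any point of the path that solves (1.1) is its least-norm solution, and so equals $x$. Hence the returned $\alpha$ is the threshold.

The initial inverse costs $O(m^2n)$ operations. Each pass costs $O(mn)$ using a rank-one update. Corollary 2.6 completes the proof. ∎

### 2.7. Generalization to Linear Programs

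We return to (2.3), now with a fixed center. This covers ridge-penalized least absolute deviation regression with noisy responses. It also covers the linear program

$$\min\{c^\top z:\ g_i^\top z\le h_i,\ i=1,\dots,n\},\qquad z\in\mathbb R^d,\quad\|g_i\|\le1.\tag{2.19}$$

For (2.19) we take $p=0$, so that $z(\alpha)$ is the projection of $-\alpha c$ onto the feasible set. The breakpoints are the changes in the set of tight constraints.

**THEOREM 2.9.** *(a) In case (i) of Theorem 2.4,*

$$\mathbb EN_R\le Cn^{3/2}(R/\sigma)\sqrt L .$$

*(b) In (2.19), let the $h_i$ be independent with densities $\varphi_i(t)=\frac1{2\sigma}e^{-|t-\bar h_i|/\sigma}$. Then*

$$\mathbb EN_R\le Cd^{3/2}(R/\sigma)L^2 .$$

*Proof.* (a) By (2.6), each breakpoint counted by $N_R$ satisfies

$$g_i^\top z^{i,\theta}(\alpha)=h_i,\qquad\|z^{i,\theta}(\alpha)-p\|\le R$$

for some pair $(i,\theta)$. The path $z^{i,\theta}$ is independent of $h_i$. Apply (2.9) and Theorem 2.4(i), and sum over the pairs.

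(b) Let $z^i$ be the path with constraint $i$ deleted, let $\rho^i$ be its speed, and put $t_i:=g_i^\top z^i$. As in (a),

$$\mathbb EN_R\le\sum_i\mathbb E\int\varphi_i(t_i(\alpha))\,\rho^i\,d\mu .$$

For every $t$, we have $\mathbb P(t<h_i<t+\sigma)\ge\sigma\varphi_i(t)/2$. If $t_i(\alpha)<h_i$, then $z=z^i$ near $\alpha$. Therefore

$$\mathbb EN_R\le\frac2\sigma\,\mathbb E\int\rho\sum_i\mathbf 1\{0<h_i-g_i^\top z(\alpha)<\sigma\}\,d\mu\le\frac2\sigma\,\mathbb E[K\ell].\tag{2.20}$$

Here $K$ is the largest number of slacks $h_i-g_i^\top z$ below $\sigma$ at any feasible point with $\|z\|\le R$. We put $K=0$ if there is no such point.

To bound $K$, cover the ball by a $\sigma$-net of at most $(1+2R/\sigma)^d$ points. If $K\ge k\ge1$, then at some net point all slacks are at least $-\sigma$, and at least $k$ of them lie in $[-\sigma,2\sigma]$.

Fix a net point. Let $P_i$ be the probability that its $i$th slack is below $-\sigma$, and let $P_i'$ be the probability that this slack lies in $[-\sigma,2\sigma]$. A shift by $3\sigma$ shows that $P_i'\le e^3P_i$. If $Y$ counts the slacks in $[-\sigma,2\sigma]$, independence gives

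$$\mathbb E\big[(1+e^{-3})^Y\,\mathbf 1\{\text{all slacks}\ge-\sigma\}\big]=\prod_i(1-P_i+e^{-3}P_i')\le1 .$$

Hence $\mathbb P(K\ge k)\le(1+2R/\sigma)^d(1+e^{-3})^{-k}$, and so $\mathbb E(K+1)^3\le C(dL)^3$.

Finally, revisit Lemma 2.2. Only $\theta=-1$ occurs, and $\beta_{i,-1}=\omega$ whenever constraint $i$ has slack at least $\varepsilon$ at $z(\omega)$. The proof of Theorem 2.4(i) uses $\varepsilon\le\sigma$, so $|\mathcal B|\le K+1$. Thus $\mu(U_{j+1})\le C(K+1)(L+j+1)$ in (2.8). The Cauchy–Schwarz inequality gives

$$\mathbb E[K\ell]\le C\sum_{j\ge0}\sqrt{L+j+1}\,\sqrt{\mathbb E(K+1)^3}\,\sqrt{\mathbb E\,\mathcal E(U_j^c)}\le Cd^{3/2}RL^2 .$$

Substituting this in (2.20) proves (b). ∎

A feasible starting point is not needed. One can add the constraints one at a time, in the manner of [10].

**COROLLARY 2.10.** *In (2.19), let $h$ satisfy the noise assumption of Theorem 2.9(a) or (b). Let $\Omega$ be the event that (2.19) has an optimal solution of norm at most $R$. On $\Omega$, an exact optimal solution is reached from the origin by following at most $n+1$ regularization paths. Their total number $N$ of breakpoints satisfies*

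$$\mathbb E[N\mathbf 1_\Omega]\le(n+1)\times\text{the corresponding bound of Theorem 2.9}.$$

*Proof.* Let $\mathcal P_k$ be the set defined by the first $k$ constraints, and let $y_k$ be its least-norm point. Then $y_0=0$, and $\|y_k\|\le R$ on $\Omega$.

If $y_{k-1}$ satisfies constraint $k$, then $y_k=y_{k-1}$. Otherwise, follow the path for the objective $g_k^\top z$ on $\mathcal P_{k-1}$, which starts at $y_{k-1}$. The optimality conditions for $y_k$ show that this path reaches the hyperplane $g_k^\top z=h_k$, and does so at $y_k$.

From $y_n$, follow the path for $c^\top z$ on $\mathcal P_n$. For any optimal solution $z^*$, it satisfies

$$\|z(\alpha)\|\le\|z^*\|,\qquad c^\top z(\alpha)\le c^\top z^*+\|z^*\|^2/(2\alpha).$$

Its last piece is therefore constant and optimal. By Lemma 2.1, every portion followed lies in the ball of radius $R$, so Theorem 2.9 applies to each. ∎

## 3. Discussions and Conclusions

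The finite partition behind the exact regularization theorem of [22] can have exponentially many intervals. With Gaussian noise in the signal, its expected size is polynomial in the dimension and nearly linear in the inverse noise level, uniformly over all matrices of full row rank. In that setting, $\alpha$ need not be guessed: the method of Table 2.1 finds the threshold and certifies optimality without knowing $\bar x$ or $\sigma$.

The results have three limits. First, they count pieces of the path and exact arithmetic operations. They do not bound $\alpha_\infty$, the number of linearized Bregman iterations at a fixed $\alpha$, or the effect of rounding. Second, the bounds are polynomial in $1/\sigma$, so they do not give a worst-case polynomial method for linear programming. Theorem 2.7 shows that this dependence is unavoidable for the path of (1.2). Third, we have not shown that the powers of $n$ and $d$ are optimal. Determining them remains open.
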